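# THE ASYMPTOTIC SIMULATION COST OF OVERLAP IN NESTED PARTITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The quality of a nested partition can be measured by its percentage overlap. We ask how much simulation any method needs to find the optimum when the overlap at each depth $d$ is at most $r_d$. We consider a complete $M$-ary partition of depth $D$, overlap bounds that stay away from zero and one, and a fixed indifference margin. Runs have length $t\ge1$ and mean squared error at most $v/t$, with $v$ fixed. As $D\to\infty$, the best worst-case success probability jumps from zero to one at the budget

$$(M-1)\sum_{d=1}^{D}\frac{\log D}{\log(1/\bar r_d)} .$$

The effective overlap $\bar r_d\le r_d$ is given explicitly by a convex minorant of the bounds at depth $d$ and below. The threshold does not depend on the noise level or the margin. A stratified sampling method that never backtracks attains it, and no method can improve on it even with exact evaluations.

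## 1 INTRODUCTION

Discrete simulation optimization faces two kinds of error. The performance of a sampled solution is estimated with noise, and the sampled solutions may misrepresent the region they came from. Ordinal optimization (Ho, Sreenivas, and Vakili, 1992; Dai, 1996) limits the first kind by relying on ranks. The *nested partitions* (NP) method (Shi and Ólafsson, 2000) repairs both kinds by backtracking.

Ólafsson and Shi (1999, 2002) combined these ideas. They introduced the *percentage overlap* $r$ of a region containing the optimum, which is the fraction of its solutions that fail to beat every outside solution. They showed that $\log(1/2)/\log r$ uniform sample points let such a region win a pairwise comparison with probability at least one half, apart from simulation error. The *two-stage* NP method (Ólafsson, 2004) aims at a correct move with a prescribed probability in each iteration, and Wu (2021) revisits the bounds on the expected number of NP iterations. These works analyze particular algorithms. Rates for optimization over hierarchical partitions are known under smoothness assumptions (Grill, Valko, and Munos, 2015; Bartlett, Gabillon, and Valko, 2019), but we know of no lower bound in terms of overlap.

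There is reason to hope that effort of order $D$ suffices for a partition of depth $D$. In noisy binary search, backtracking removes the factor $\log D$ that is needed to make every step reliable (Feige et al., 1994). For other noisy problems, such as parity and majority, the logarithm is necessary (Feige et al., 1994; Gu, Li, and Xu, 2025). Neither result settles our question, because overlap is not independent noise. The misleading solutions are fixed in advance, like the faulty advice studied by Boczkowski et al. (2016), and they are constrained at all depths simultaneously.

We determine the minimax effort, including its leading constant, under the assumptions listed in the abstract. Three conclusions follow as $D\to\infty$.

- The effort is of order $D\log D$, and backtracking does not improve even the constant.
- The cost of a depth depends on the overlap at deeper levels. In the formula $\log(1/2)/\log r_d$, one half must be replaced by $1/D$ and $r_d$ by an effective overlap $\bar r_d$, which can be much smaller.
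- Simulation noise does not affect the leading term. Almost all the effort can go into single runs of the shortest permitted length.

Section 2 gives the model and the method. Section 3 states the threshold and proves both of its sides, and Section 4 discusses its scope.

## 2 OPTIMIZATION METHODOLOGY

We minimize a function $J$ with a unique minimizer $\theta_{opt}$ over

$$\Theta=\{0,\dots,M-1\}^D,\qquad M\ge2 .$$

A *valid region* of depth $d$ consists of all words with a given prefix of length $d$. We identify a region $\sigma$ with its prefix, so its subregions are $\sigma0,\dots,\sigma(M-1)$. The *good region* $\sigma^*_d$ is the region of depth $d$ that contains $\theta_{opt}$.

A simulation run of length $t\ge1$ at $\theta$ costs $t$ and returns $L_t(\theta)$. Given $\theta$ and $t$, the output is independent of the past and satisfies

$$E\big[(L_t(\theta)-J(\theta))^2\big]\le v/t. \tag{1}$$

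This is the usual rate for regenerative estimators, and we assume nothing else about the noise.

A *method* with budget $T$ is any adaptive, possibly randomized, rule that makes runs of total length at most $T$ and then names a solution. It need not respect the partition.

### 2.1 Overlap and Effective Overlap

**Definition 1** *Fix a margin $\Delta>0$. For $1\le d\le D$, let*

$$m_d=\min_{\phi\notin\sigma^*_d}J(\phi),\qquad \Psi_d=\{\theta: J(\theta)\le m_d-\Delta\}\subseteq\sigma^*_d .$$

*We call $\Psi_d$ the* non-overlap set *and $1-|\Psi_d|/|\sigma^*_d|$ the* overlap *at depth $d$.*

If distinct values of $J$ differ by at least $\Delta$, these are exactly the non-overlap set and percentage overlap of Ólafsson and Shi (1999). Since $m_{d+1}\le m_d$, we have $\Psi_{d+1}\subseteq\Psi_d$.

**Definition 2** *Fix $0<r_-\le r_+<1$. A* profile *is a vector $r\in[r_-,r_+]^D$ with*

$$1-r_d\ge(1-r_{d+1})/M,\qquad 1\le d<D. \tag{2}$$

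*A function $J$ is* admissible *if its overlap at each depth $d$ is at most $r_d$. An* admissible problem *is an admissible $J$ together with a simulator satisfying (1).*

Condition (2) loses no generality. The actual overlaps satisfy it because the sets $\Psi_d$ are nested. A bound $r_d$ that violates it can therefore be lowered until equality holds, without changing the admissible functions.

**Definition 3** *Let $B_d$ be the greatest convex function on $[0,1]$ with $B_d(0)=0$ and*

$$B_d(M^{-j})\le M^{-j}r_{d+j},\qquad 0\le j\le D-d. \tag{3}$$

*Define the rate $\gamma_d$, the* effective overlap *$\bar r_d$, and the* difficulty *$H$ by*

$$\gamma_d=-\int_0^1\log B_d'(x)\,dx,\qquad \bar r_d=e^{-\gamma_d},\qquad H=(M-1)\sum_{d=1}^D\frac1{\gamma_d}.$$

The function $B_d$ is piecewise linear. Equality holds in (3) at every vertex other than the origin, and in particular $B_d(1)=r_d$. Its first slope is $\min_j r_{d+j}$. By (2), the segments joining consecutive constraint points have slope at most one. Hence $r_-\le B_d'\le1$.

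Jensen's inequality now gives $r_-\le\bar r_d\le r_d$. Equality $\bar r_d=r_d$ holds exactly when $B_d$ is linear, that is, when no deeper bound is smaller than $r_d$. Writing $\gamma_-=\log(1/r_+)$ and $\gamma_+=\log(1/r_-)$, we obtain

$$\gamma_-\le\gamma_d\le\gamma_+,\qquad \frac{(M-1)D}{\gamma_+}\le H\le\frac{(M-1)D}{\gamma_-}. \tag{4}$$

### 2.2 A Stratified Descent Method

At each depth the method makes a cheap guess, tests it at length, and guesses again if the test is inconclusive. This pattern is familiar from feedback coding (Yamamoto and Itoh, 1979).

The method has a reliability parameter $\ell>0$ and a tolerance $\eta\in(0,1/9]$, small enough that

$$\kappa=3\eta/r_-+2\eta\log(1/\eta)<\gamma_- .$$

Put $A=\sqrt{v/\eta}$, and define the following positive integers.

- $k_0$ is the least integer with $M^{-k_0}<1-r_+$.
- $k$ is the least multiple of $k_0$ with $k\Delta/k_0\ge6A$ and $M^{-k}\le\eta$.
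- $h$ is the least integer with $(1-(1-r_+)M^{-k-1})^h\le\eta$.
- $g$ is the least odd integer with $(4\eta)^{g/2}\le e^{-\ell}$.
- $n_d$ is the least multiple of $M^k$ with $n_d(\gamma_d-\kappa)\ge\ell$.

The first three do not depend on $D$ or $\ell$.

**Definition 4** *An* attempt *in a region $\sigma$ of depth $d-1$, where $d\le D-k$, has three steps.*

1. *Draw $h$ independent uniform points from $\sigma$ and give each a run of length $h$. Let $\hat\theta$ be a point with the smallest output.*
2. *Make $g$ runs of unit length at $\hat\theta$. Let the threshold $a$ be their median plus $2A$.*
3. *Split each subregion of $\sigma$ that does not contain $\hat\theta$ into its $M^k$ valid regions of depth $d+k$. Draw $n_d/M^k$ independent uniform points from each of these, and give every point one run of unit length. Discard the subregion if at most $2\eta n_d$ of its $n_d$ outputs are below $a$.*

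*If all $M-1$ subregions are discarded, move to the one containing $\hat\theta$. Otherwise the attempt is* inconclusive *and is repeated with fresh samples.*

The method starts at $\Theta$ and makes attempts until it reaches depth $D-k$. It then estimates each of the $M^k$ remaining solutions by the median of $g'$ runs of length $\max(1,64v/\Delta^2)$, where $g'$ is the least odd integer with $M^k2^{-g'}\le e^{-\ell}$. It names the solution with the smallest estimate. If the budget runs out first, it names an arbitrary solution.

## 3 CONVERGENCE ANALYSIS

Throughout, $M,r_-,r_+,\Delta$ and $v>0$ are fixed and $D\to\infty$. All estimates are uniform over profiles, and logarithms are natural.

We use two standard tail bounds. A sum of $n$ independent $[0,1]$-valued variables exceeds its mean by $y$ or more with probability at most $e^{-2y^2/n}$ (Hoeffding, 1963). A binomial variable with mean $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

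### 3.1 The Asymptotic Threshold

Let $P^*(T)$ be the supremum, over methods with budget $T$, of the infimum, over admissible problems, of the probability of naming $\theta_{opt}$. Methods may know the profile and the fixed constants.

**Theorem 1** *For every fixed $c>0$,*

$$-\log P^*(cH\log D)=D^{\,1-c+o(1)}. \tag{5}$$

*In particular, for each fixed $\delta\in(0,1)$, the budget needed for success probability $1-\delta$ is $(1+o(1))H\log D$.*

For $c<1$ the success probability is thus $\exp(-D^{1-c+o(1)})$, and for $c>1$ the failure probability is $D^{1-c+o(1)}$. The theorem follows by combining Theorems 5 and 6 below.

With a constant overlap bound $r$, the threshold is

$$\frac{(M-1)\,D\log D}{\log(1/r)} .$$

For a varying profile, take $M=2$ and $D$ even, and let $r_d=1/2$ at odd depths and $r_d=\rho<1/2$ at even depths. At an odd depth, $B_d$ has slope $\rho$ on $(0,1/2)$ and slope $1-\rho$ on $(1/2,1)$, so $\bar r_d=\sqrt{\rho(1-\rho)}$. For $\rho=0.01$, such a depth needs about 30 percent of the sample points that its own overlap suggests. This fraction tends to zero with $\rho$.

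Theorem 1 also limits every version of the NP method that keeps a drift toward the optimum.

**Theorem 2** *Fix $p\in(1/2,1)$. Suppose a method starts at $\Theta$ and, in each iteration, spends simulation time at most $\tau$ and then stays, moves to a subregion, or backtracks one level. Suppose that on every admissible problem, given the regions visited so far, it steps toward $\{\theta_{opt}\}$, or stays if already there, with probability at least $p$. Then*

$$\tau\ge(2p-1-o(1))\,\frac HD\,\log D .$$

*Proof:* The tree distance to $\{\theta_{opt}\}$ is dominated by a walk that starts at $D$ and moves from $y$ to $\max(y-1,0)$ with probability $p$, and to $y+1$ otherwise. Fix $\zeta>0$ and let $n=\lceil(1+\zeta)D/(2p-1)\rceil$. The walk reaches zero within $n$ steps with probability $1-o(1)$. Once it has done so, it is stochastically below its stationary law, which gives mass $(2p-1)/p$ to zero.

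Naming a point of the current region after $n$ iterations therefore succeeds with probability at least $(2p-1)/p-o(1)$. By Theorem 1, $n\tau\ge(1-o(1))H\log D$. Now let $\zeta\to0$. ∎

Bounded effort per iteration thus cannot maintain such a drift. This is consistent with the sample size bound of Ólafsson and Shi (1999), which concerns a good *valid* region. After a wrong move the optimum lies in the surrounding region, to which that bound does not apply.

### 3.2 Ordinal Comparison

Noise drops out of (5) because margins accumulate with depth. Looking a fixed number of levels ahead yields a reference solution that even a very noisy run can distinguish from all solutions outside the good region.

**Theorem 3** *Let $J$ be admissible, let $k$ be a multiple of $k_0$, and let $d+k\le D$. Then $J(\theta)\le m_d-k\Delta/k_0$ for every $\theta\in\Psi_{d+k}$.*

*Proof:* We have $|\Psi_d|\ge(1-r_+)|\sigma^*_d|>|\sigma^*_{d+k_0}|$. Some point of $\Psi_d$ therefore lies outside $\sigma^*_{d+k_0}$, which gives $m_{d+k_0}\le m_d-\Delta$. Apply this $k/k_0$ times and use $J(\theta)\le m_{d+k}$. ∎

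### 3.3 Partitioning and Stratified Sampling

If the overlap at depth $d$ equals $r_d$, then $n$ uniform points from $\sigma_d^*$ miss $\Psi_d$ with probability $r_d^n$. It is known that stratification can only reduce such a probability (see Zhigljavsky, 1991). The next theorem shows that fine stratification lowers the base from $r_d$ to essentially $\bar r_d$.

**Theorem 4** *Let $J$ be admissible and $d+k\le D$. Split $\sigma^*_d$ into its $M^k$ valid regions of depth $d+k$, and let $b_i$ be the fraction of the $i$-th region that lies outside $\Psi_d$. For every $z>0$,*

$$M^{-k}\sum_i\log(b_i+z)\le-\gamma_d+\frac{z+M^{-k}}{r_-}. \tag{6}$$

*Proof:* Number the regions so that the first $M^{k-j}$ of them form $\sigma^*_{d+j}$, for every $j\le k$. Let $b(x)=b_i$ on $((i-1)M^{-k},iM^{-k}]$, and let $F(x)=\int_0^xb$. Since $\Psi_{d+j}\subseteq\Psi_d$,

$$F(M^{-j})\le M^{-j}r_{d+j},\qquad 0\le j\le k. \tag{7}$$

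The step function $1/B_d'$ is positive and nonincreasing. Almost everywhere it therefore equals $\sum_j\alpha_j\mathbf 1_{[0,M^{-j}]}$, where $\alpha_j\ge0$, $\sum_j\alpha_j\le1/r_-$, and the sum runs over the vertices $M^{-j}$ of $B_d$, including $1$. Hence

$$\int_0^1\frac{b-B_d'}{B_d'}=\sum_j\alpha_j\big(F(M^{-j})-B_d(M^{-j})\big).$$

Equality holds in (3) at these vertices, so by (7) the terms with $j\le k$ are nonpositive. For $j>k$ we have $F(M^{-j})\le M^{-k}$. The integral is thus at most $M^{-k}/r_-$.

By concavity of the logarithm,

$$\log(b+z)\le\log B_d'+\frac{b+z-B_d'}{B_d'} .$$

Integrating this over $[0,1]$ gives (6). ∎

We can now prove the first half of Theorem 1.

**Theorem 5** *Fix $0<c'<c$ and put $\ell=c'\log D$. For a sufficiently small fixed $\eta$ and all large $D$, the method of Section 2.2 with budget $cH\log D$ names $\theta_{opt}$ with probability at least $\exp(-5D^{1-c'})$ on every admissible problem.*

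*Proof:* We first ignore the budget. By (1), a unit run errs by $A$ or more with probability at most $\eta$. The median in step 2 does so with probability at most $2^g\eta^{g/2}\le e^{-\ell}$. Outside this event,

$$J(\hat\theta)+A<a<J(\hat\theta)+3A. \tag{8}$$

Consider an attempt in the good region $\sigma^*_{d-1}$.

*Inconclusive attempts.* The set $\Psi_{d+k}$ fills a fraction at least $(1-r_+)M^{-k-1}$ of this region, so step 1 misses it with probability at most $\eta$. The probability that some run in step 1 errs by $A$ or more is at most $h\cdot v/(hA^2)=\eta$. If neither happens, Theorem 3 gives $J(\hat\theta)\le m_d-4A$. Then $\hat\theta\in\sigma^*_d$, and (8) gives $a<m_d-A$.

Every point sampled in step 3 then has $J\ge m_d$, so its output is below $a$ with probability at most $\eta$. Each tested subregion is discarded except with probability $e^{-2\eta^2n_d}$. For large $D$, the attempt is therefore inconclusive with probability at most

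$$2\eta+e^{-\ell}+Me^{-2\eta^2n_d}\le3\eta. \tag{9}$$

*Wrong moves.* A wrong move requires that $\hat\theta\notin\sigma^*_d$ and that $\sigma^*_d$ be discarded. Condition on such a $\hat\theta$ and on a threshold satisfying (8). Then $a>m_d+A$, so a point of $\Psi_d$ gives an output below $a$ with probability at least $1-\eta$.

For a point drawn from the $i$-th stratum of $\sigma^*_d$, let $Z$ indicate an output below $a$. Then $P[Z=0]\le b_i+\eta$, and so $E[\eta^Z]\le b_i+2\eta$. Let $S$ be the sum of the $n_d$ indicators. By Markov's inequality and Theorem 4,

$$P[S\le2\eta n_d]\le\eta^{-2\eta n_d}\prod_i(b_i+2\eta)^{n_d/M^k}\le e^{-n_d(\gamma_d-\kappa)}\le e^{-\ell}.$$

An attempt thus makes a wrong move with probability at most $2e^{-\ell}$. By (9), the move eventually made from $\sigma^*_{d-1}$ is wrong with probability at most $2e^{-\ell}/(1-3\eta)\le3e^{-\ell}$.

*The final selection.* Since $r_D<1$, the optimum beats every other solution by at least $\Delta$. A final run errs by $\Delta/2$ or more with probability at most $1/16$, and a median of $g'$ such runs does so with probability at most $2^{-g'}$. The selection within $\sigma^*_{D-k}$ therefore fails with probability at most $e^{-\ell}$. Without a budget, and for large $D$, the method succeeds with probability at least

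$$(1-3e^{-\ell})^D\ge\exp(-4D^{1-c'}). \tag{10}$$

*The budget.* Let $R=\lceil8\eta D\rceil\le D$. If all moves are correct and at least $R$ attempts are inconclusive, then $R$ inconclusive attempts in good regions occur among the first $D+R$ attempts. By (9), their number is dominated by a binomial variable with $2D$ trials and success probability $3\eta$. This event thus has probability at most $e^{-4\eta^2D}$.

An attempt costs $h^2+g+(M-1)n_d$, where

$$g\le\frac{2\ell}{\log(1/(4\eta))}+2,\qquad n_d\le\frac{\ell}{\gamma_d-\kappa}+M^k .$$

Given $\zeta>0$, this cost is at most $(1+\zeta)(M-1)\ell/\gamma_d$ for small enough $\eta$ and all large $D$. The final selection costs $O(\ell)$. By (4), with fewer than $R$ inconclusive attempts the total cost is at most

$$(1+\zeta)(1+9\eta\gamma_+/\gamma_-)H\ell .$$

For small $\zeta$ and $\eta$ this is below $cH\log D$.

Imposing the budget therefore lowers the bound (10) by at most $e^{-4\eta^2D}$. For large $D$, what remains is at least $\exp(-5D^{1-c'})$. ∎

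### 3.4 Necessary Sampling Effort

For the converse we average over a random objective, as in Yao (1977), and bound the posterior probability of the answer. Posterior bounds of this general kind are also used by Feige et al. (1994) and Gu, Li, and Xu (2025).

In our construction the path to the optimum usually takes subregion $0$, and occasionally turns into another subregion. A method that misses a turn sees nothing unusual afterward. Turns are rare enough that the overlap can recover between them, yet they may occur at almost any depth.

**Theorem 6** *Fix $0<c<c''$. For all large $D$ and every method with budget $cH\log D$, there is an admissible $J$ on which the method succeeds with probability at most $\exp(-D^{1-c''})$, even when every run returns $J(\theta)$ exactly.*

*Proof:* Fix $c'\in(c,c'')$, and put $K=\lceil\log^2D\rceil$ and $\varepsilon=K^{-2}$. Let $\beta_{d,j}$ be the value of $B_d'$ on $(M^{-j-1},M^{-j})$.

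*A random objective.* Attach independent data $\xi_\sigma$ to each valid region $\sigma$ that is not a singleton, as follows. Let $d-1$ be the depth of $\sigma$. If $d>D-2K$, put $i_\sigma=0$. Otherwise let $i_\sigma$ take each value $1,\dots,M-1$ with probability $\varepsilon$, and the value $0$ with the remaining probability.

If $i_\sigma\ne0$, also draw a uniform word $w_1\cdots w_K$ and put

$$\sigma^{(j)}=\sigma\,i_\sigma\,w_1\cdots w_j,\qquad0\le j\le K .$$

Call $\sigma^{(K)}$ the *core* of $\sigma$. For $j<K$, call $\sigma^{(j)}\setminus\sigma^{(j+1)}$ its $j$-th *shell*. Mark each point of the $j$-th shell independently with probability $1-(1-\varepsilon)\beta_{d,j}$. If $i_\sigma=0$, there is no core and no shell.

The *symbol* of a point $\theta\in\sigma$ at $\sigma$ is

$$\begin{cases}0&\text{if $\theta$ is in the core,}\\ K-j&\text{if $\theta$ is a marked point of the $j$-th shell,}\\ K+1&\text{if }\theta\in\sigma0,\\ K+2&\text{otherwise.}\end{cases}$$

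To form the *label* of $\theta$, start at $\sigma=\Theta$ and record the symbol. After symbol $0$, continue at the core. After symbol $K+1$, continue at $\sigma0$ unless it is a singleton. In all other cases stop.

Pad the label on the right with zeros to length $D$, read it as an integer in base $K+3$, and let $J(\theta)$ be $\Delta$ times this integer. Then $J$ orders labels lexicographically. A core is never a singleton, so no label ends in $0$, and $J(\theta)$ determines the label.

*Admissibility.* Define the *spine* by starting at $\Theta$ and passing from $\sigma$ to its core if $i_\sigma\ne0$, which we call a *turn*, and to $\sigma0$ otherwise. The next spine region consists exactly of the points with the smallest symbol at $\sigma$. By induction, every point of a spine region beats every outside point by at least $\Delta$. The spine therefore ends at the unique optimum, and its regions have overlap zero.

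The other good regions have the form $\sigma^{(j)}$ with $j<K$, where the spine turns at a region $\sigma$ of depth $d-1$. The core and the marked points of $\sigma^{(j)}$ have symbols at most $K-j$ at $\sigma$. All points of $\sigma\setminus\sigma^{(j)}$ have larger symbols. So the core and these marked points belong to $\Psi_{d+j}$.

Given the spine, the expected fraction of remaining points in $\sigma^{(j)}$ is

$$(1-\varepsilon)M^j\int_{M^{-K}}^{M^{-j}}B_d'(x)\,dx\le(1-\varepsilon)r_{d+j},$$

by (3). The region has at least $M^K$ points, and their marks are independent. Hence, for large $D$,

$$P[J\text{ is not admissible}]\le D\exp(-2\varepsilon^2r_-^2M^K)\le e^{-D}. \tag{11}$$

The number of turns is dominated by a binomial variable with $D$ trials and success probability $M\varepsilon$. Let $G$ be the event that there are at most $2M\varepsilon D$ turns. Then

$$P[G^c]\le e^{-M\varepsilon D/3}. \tag{12}$$

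*The posterior distribution.* By conditioning on its random choices, we may take the method to be deterministic. Each run costs at least one, so it evaluates at most $cH\log D$ points.

A point and its label together determine the regions at which its symbols were recorded. The event that a given record of evaluations occurs is therefore an intersection $\bigcap_\sigma E_\sigma$, where $E_\sigma$ specifies the recorded symbols at $\sigma$ and depends only on $\xi_\sigma$. It follows that the $\xi_\sigma$ remain independent given the record.

Let $\phi$ be the solution named. At most one spine can end at $\phi$. At a region $\sigma$ on that spine, if the next letter of $\phi$ is $0$, we need $i_\sigma=0$. Otherwise $i_\sigma w_1\cdots w_K$ must equal the next $K+1$ letters of $\phi$. Let $V$ be the set of regions of the first kind. By conditional independence,

$$\Pi:=P[\theta_{opt}=\phi\mid\text{record}]\le\prod_{\sigma\in V}P[i_\sigma=0\mid E_\sigma]. \tag{13}$$

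We bound $\Pi$ for records that occur on the event $G\cap\{\theta_{opt}=\phi\}$.

*Many depths are undersampled.* Call $d$ *regular* if $d\le D-2K$ and $\sigma^*_{d-1}\in V$. Each turn excludes $K+1$ depths. So at most $2M\varepsilon(K+1)D+2K=o(D)$ depths are not regular.

Call a regular depth *thin* if some subregion $\sigma^*_{d-1}i$ with $i\ne0$ contains at most $c'\log D/\gamma_d$ evaluated points. These subregions are pairwise disjoint over all regular $d$ and all $i\ne0$. If there are $q$ thin depths, counting evaluations at the other regular depths gives

$$cH\log D\ge c'\log D\left(H-\frac{(M-1)(q+o(D))}{\gamma_-}\right).$$

By (4), $q\ge\lambda D$ for large $D$, where $\lambda=(1-c/c')\gamma_-/(2\gamma_+)>0$.

*A thin depth may conceal a turn.* Let $d$ be thin and $\sigma=\sigma^*_{d-1}$. Choose $i\ne0$ such that the distinct evaluated points $\theta_1,\dots,\theta_N$ in $\sigma i$ number $N\le c'\log D/\gamma_d$. The event $E_\sigma$ says that all evaluated points in $\sigma\setminus\sigma0$ have symbol $K+2$. Thus $P[E_\sigma\mid i_\sigma=0]=1$.

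Given $i_\sigma=i$, the event $E_\sigma$ occurs exactly when none of $\theta_1,\dots,\theta_N$ is marked or in the core. Let $Y_s=\beta_{d,j}$ if $\theta_s$ lies in the $j$-th shell, and $Y_s=1$ if it lies in the core. Since the word $w$ is uniform, a fixed point lies in the $j$-th shell with probability $M^{-j}-M^{-j-1}$ and in the core with probability $M^{-K}$. Using $B_d'\le1$, we get

$$E[\log Y_s]=\int_{M^{-K}}^1\log B_d'(x)\,dx\ge-\gamma_d .$$

Jensen's inequality gives $E[\prod_sY_s]\ge e^{-N\gamma_d}\ge D^{-c'}$, wherever the points are placed. Since $N=O(\log D)$, for large $D$ we have

$$P[E_\sigma\mid i_\sigma=i]\ge(1-\varepsilon)^N\big(D^{-c'}-NM^{-K}\big)\ge\tfrac12D^{-c'} .$$

By Bayes' rule,

$$P[i_\sigma=0\mid E_\sigma]\le\big(1+\tfrac12\varepsilon D^{-c'}\big)^{-1}.$$

*The success probability.* Insert this bound in (13) for each thin depth. On $G\cap\{\theta_{opt}=\phi\}$ we obtain

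$$\Pi\le e^{-y},\qquad y=\lambda\varepsilon D^{1-c'}/4 .$$

By the definition of $\Pi$,

$$P[\theta_{opt}=\phi,\ \Pi\le e^{-y}]=E\big[\Pi\,\mathbf 1\{\Pi\le e^{-y}\}\big]\le e^{-y}.$$

Now average over the method's random choices and use (11) and (12). For some admissible $J$, the success probability is at most

$$e^{-y}+e^{-M\varepsilon D/3}+e^{-D}.$$

Here $y=o(\varepsilon D)$, so the ratio of the last two terms to the first decays faster than any power of $D$. Since $y=D^{1-c'-o(1)}$, the sum is at most $e^{-y/2}\le\exp(-D^{1-c''})$ for large $D$. ∎

Letting $c'\uparrow c$ in Theorem 5 and $c''\downarrow c$ in Theorem 6 proves Theorem 1.

A method with exact values can imitate any known noise law that depends on $J$ only through $J(\theta)$. Hence (5) also holds separately for each such law satisfying (1), including normal errors of variance $v/t$. The objectives in Theorem 6 take values in $\Delta\mathbf Z$, so the lower bound applies to the percentage overlap as originally defined.

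## 4 CONCLUSIONS

For complete partitions with overlap bounds in a fixed interval $[r_-,r_+]\subset(0,1)$, a fixed margin, and runs of length at least one satisfying (1), the minimax simulation effort is asymptotic to $H\log D$. This amounts to $\log(1/D)/\log\bar r_d$ sample points for each rejected subregion at depth $d$, with one shortest run per point. Backtracking and exact evaluation both leave this leading term unchanged. Improving the partition at one depth can also reduce the cost of the depths above it, and stratified sampling captures that gain in full.

The result is worst-case and asymptotic. Our method uses the profile, and its number of strata grows exponentially in $\sqrt v/\Delta$. Noise may therefore still dominate the cost at moderate depth. We have not treated unbalanced partitions, or overlap bounds that approach zero or one as $D$ grows.
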